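\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the Zero-Feedback Age of Information Bound for Constrained Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a slotted downlink in which an access point delivers status updates to several users over memoryless erasure channels, subject to a long-term transmission rate constraint.
For zero feedback and generate-at-will traffic, Zhu, Lo, Lin and Zhang gave a closed-form lower bound on the weighted sum age of information of every feasible non-anticipative policy.
We prove this bound in full by completing one scalar square and summing over time.
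The proof uses no inter-transmission intervals, no matrices and no rate allocation problem, and it gives an explicit bound for every finite horizon.
When feedback messages are lost independently, the same argument yields a closed-form bound that depends on the loss probabilities, though not on the feedback delays.
\end{abstract}

\section{Introduction}

Age of Information (AoI) describes how old the newest update held by a receiver is, and it is widely used to design systems that need fresh data~\cite{Yates}.
This paper concerns the smallest AoI that an access point (AP) can maintain at $N$ users when the channel is unreliable and the AP may transmit in at most a fraction $\rho$ of the slots on average.

The answer depends on what the AP learns about its transmissions.
With perfect feedback, lower bounds follow from the moments of the inter-delivery times~\cite{Kadota,Ceran}.
These bounds remain valid without feedback, but they do not show what its absence costs.
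For one energy-harvesting source in continuous time, Feng and Yang~\cite{Feng} proved a zero-feedback bound over policies whose update epochs have finite means.
For the slotted downlink with zero feedback and generate-at-will (GAW) traffic, Zhu, Lo, Lin and Zhang~\cite[Thm.~3]{Zhu} showed that the weighted sum AoI is at least
\[
\frac{1}{2\rho}\Bigg(\sum_{n=1}^{N}\sqrt{\alpha_n\frac{1+\varepsilon_n}{1-\varepsilon_n}}\Bigg)^{2}+\frac12,
\]
where the $\alpha_n$ are normalized weights and the $\varepsilon_n$ are the channel error probabilities.
This theorem has since been applied to feedback-free random access~\cite{ZhuRA}.

The proof in~\cite{Zhu} first splits the network into single-source problems with separate budgets.
An area formula of Munari and Badia~\cite{Munari} turns each cumulative AoI into a quadratic form in the inter-transmission intervals.
This form is minimized over real vectors, using the positive definiteness and the inverse of the matrix $(\varepsilon_n^{|i-j|})_{i,j}$.
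The minimum is then averaged over the random number of transmissions, and a convex program allocates the budgets.

Another line of work studies AoI one slot at a time.
Summing the drift of a Lyapunov function is a standard method~\cite{Neely}.
When the AoI is observable, Talak \emph{et al.}~\cite{TalakCSI,Talak} summed the increments of the AoI and of its square, and a shifted square serves as a Lyapunov function in~\cite{Talak}.
Under delayed feedback, Banerjee and Ulukus~\cite[App.~J]{Banerjee} bounded the increment of the squared AoI in terms of the conditional expected AoI.
The recursion for the conditional expected AoI is also known~\cite{Munari,Ji}, and~\cite{Zhu} uses it for policy design.
We borrow both the drift method and this recursion to answer two questions.

(i) Does the zero-feedback bound follow from a one-slot inequality?

(ii) What becomes of the factor $1+\varepsilon_n$ when only part of the feedback is lost?

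Table~\ref{tab:related} places our approach among earlier ones. Our contributions are the following.

(i) \textit{Zero Feedback:}
Under GAW traffic, we give a short, self-contained proof of~\cite[Thm.~3]{Zhu} for all non-anticipative policies, including randomized ones.
The idea is to square the conditional expected AoI rather than the AoI itself.
The whole estimate then reduces to the scalar identity~\eqref{eq:square}.

(ii) \textit{Imperfect Feedback:}
As a by-product, for independent feedback losses we obtain a lower bound that interpolates between the perfect-feedback factor $1/(1-\varepsilon_n)$ and the zero-feedback factor $(1+\varepsilon_n)/(1-\varepsilon_n)$.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:bound} contains the entire proof of the zero-feedback bound.
Section~\ref{sec:imperfect} treats feedback losses, Section~\ref{sec:numerical} evaluates the bounds in an example, and Section~\ref{sec:conclusions} concludes.
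The appendices prove the two supplementary results.

\begin{table}[t]
\centering
\footnotesize
\caption{Approaches to AoI lower bounds. $*$ marks a single-source, continuous-time model.}
\label{tab:related}
\begin{tabular}{lll}
\toprule
 & \textbf{Feedback} & \textbf{Object analyzed}\\
\midrule
\cite{Kadota,Ceran} & perfect & inter-delivery times\\
\cite{TalakCSI,Talak} & perfect & AoI and its square\\
\cite{Feng}$^*$ & zero & sums over update epochs\\
\cite{Zhu} & zero & matrix form in transmission intervals\\
This paper & zero/erroneous & square of conditional expected AoI\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

\subsection{Network Description}

We use the model of~\cite{Zhu}.
For each $n\in\cN\triangleq\{1,\ldots,N\}$, the AP forwards updates from source $n$ to user $n$ in slots $t=0,1,\ldots$.
Source $n$ produces a packet at the start of each slot with probability $\lambda_n\in(0,1]$, and $w_{n,t}\ge0$ is the age of its newest packet, with $w_{n,0}=0$.
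GAW traffic is the case where every $\lambda_n=1$, so that $w_{n,t}=0$ throughout.

Write $a_{n,t}=1$ if source $n$ is scheduled in slot $t$ and $a_{n,t}=0$ otherwise, with $\sum_{n}a_{n,t}\le1$.
The channel state $s_{n,t}\in\{0,1\}$ equals $0$ with probability $\varepsilon_n\in[0,1)$.
The AoI of user $n$ starts from $h_{n,0}=1$ and obeys
\begin{equation}\label{eq:aoi}
h_{n,t+1}=
\begin{cases}
w_{n,t}+1, & \text{if } a_{n,t}s_{n,t}=1,\\
h_{n,t}+1, & \text{otherwise}.
\end{cases}
\end{equation}

Under the \textit{ACKs mechanism}, a user acknowledges each successful transmission.
Under the \textit{ACKs/NACKs mechanism}, it also reports each failure.
A message from user $n$ about slot $t$ is lost with probability $\sigma_n\in[0,1]$, and otherwise arrives at the end of slot $t+D_n$, where $D_n\ge0$.
Zero feedback means that no message ever arrives.
Channel states, feedback losses and packet generations are mutually independent across slots and users.

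\subsection{Problem Formulation}

A non-anticipative policy $\bm{\pi}$ chooses the actions in slot $t$ from the packet generations and feedback seen so far, together with an independent random seed.
Given weights $\alpha_n>0$ with $\sum_n\alpha_n=1$, put
\[
J_T^{\bm{\pi}}\triangleq\frac1T\sum_{t=0}^{T-1}\sum_{n\in\cN}\alpha_n\E[h_{n,t}],
\quad
q_T^{\bm{\pi}}\triangleq\frac1T\sum_{n\in\cN}\E[U_n(T)],
\]
where $U_n(T)\triangleq\sum_{t=0}^{T-1}a_{n,t}$.
The expected weighted sum AoI and the transmission rate are
\[
J^{\bm{\pi}}\triangleq\limsup_{T\to\infty}J_T^{\bm{\pi}},
\qquad
q^{\bm{\pi}}\triangleq\limsup_{T\to\infty}q_T^{\bm{\pi}}.
\]
For a given $\rho>0$, we seek a lower bound on $J^{\bm{\pi}}$ over all non-anticipative policies with $q^{\bm{\pi}}\le\rho$.

\section{Zero-Feedback Scenarios: GAW Traffic}\label{sec:zero}

In this section we assume zero feedback and GAW traffic.
We first prove the bound and then discuss equality.
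Let $\kappa_n\triangleq(1+\varepsilon_n)/(1-\varepsilon_n)$ and
\begin{equation}\label{eq:SK}
S\triangleq\sum_{n\in\cN}\sqrt{\alpha_n\kappa_n},
\qquad
K\triangleq\sum_{n\in\cN}\kappa_n .
\end{equation}

\subsection{Lower Bound}\label{sec:bound}

Fix a policy $\bm{\pi}$ and a horizon $T\ge1$.

\emph{\underline{Step 1:} Average over the channel.}
The schedule $\bm{a}\triangleq(a_{n,t})_{n,t}$ is a function of the seed alone, so it is independent of the channel states.
Given $\bm{a}$, the AoI $h_{n,t}$ depends only on channel states before slot $t$, and hence is independent of $s_{n,t}$.
By~\eqref{eq:aoi}, $\hat h_{n,t}\triangleq\E[h_{n,t}\mid\bm{a}]$ therefore satisfies $\hat h_{n,0}=1$ and
\begin{equation}\label{eq:rec}
\hat h_{n,t+1}-1=
\begin{cases}
\varepsilon_n\hat h_{n,t}, & \text{if } a_{n,t}=1,\\
\hat h_{n,t}, & \text{if } a_{n,t}=0.
\end{cases}
\end{equation}

\emph{\underline{Step 2:} Complete a square.}
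For all real $x$ and $c$,
\begin{equation}\label{eq:square}
(\varepsilon_nx-c)^2-(x-c)^2
=\frac{c^2-\big((1+\varepsilon_n)x-c\big)^2}{\kappa_n},
\end{equation}
since both sides equal $2(1-\varepsilon_n)cx-(1-\varepsilon_n^2)x^2$.
In particular, the left side is at most $c^2/\kappa_n$.
For a real number $c_n$, define $L_{n,t}\triangleq(\hat h_{n,t}-1-c_n)^2$.
In both cases of~\eqref{eq:rec},
\begin{align}
L_{n,t+1}&\le(\hat h_{n,t}-c_n)^2+a_{n,t}\frac{c_n^2}{\kappa_n}\notag\\
&=L_{n,t}+2\hat h_{n,t}-1-2c_n+a_{n,t}\frac{c_n^2}{\kappa_n}.\label{eq:drift}
\end{align}
Summing over $0\le t<T$, with $L_{n,0}=c_n^2$ and $L_{n,T}\ge0$, gives
\begin{equation}\label{eq:single}
\frac1T\sum_{t=0}^{T-1}\big(2\hat h_{n,t}-1\big)
\ge 2c_n-\frac{c_n^2}{\kappa_n}\cdot\frac{U_n(T)+\kappa_n}{T}.
\end{equation}

\emph{\underline{Step 3:} Add the sources.}
For a constant $\mu$, take $c_n=\mu\sqrt{\kappa_n/\alpha_n}$, so that every transmission has the same weighted price $\alpha_nc_n^2/\kappa_n=\mu^2$.
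Multiply~\eqref{eq:single} by $\alpha_n$, sum over $n$ and take expectations:
\begin{equation}\label{eq:mu}
2J_T^{\bm{\pi}}-1\ge2\mu S-\mu^2\big(q_T^{\bm{\pi}}+K/T\big).
\end{equation}
The choice $\mu=S/(q_T^{\bm{\pi}}+K/T)$ gives~\eqref{eq:finite} below.
Since $\limsup_{T\to\infty}(q_T^{\bm{\pi}}+K/T)=q^{\bm{\pi}}$, letting $T\to\infty$ gives~\eqref{eq:main}.
This completes the proof of the following theorem, in which~\eqref{eq:main} is the bound of~\cite[Thm.~3]{Zhu}.

\begin{theorem}\label{thm:main}
With zero feedback and GAW traffic, every non-anticipative policy $\bm{\pi}$ satisfies
\begin{equation}\label{eq:finite}
J_T^{\bm{\pi}}\ge\frac{S^2}{2\,(q_T^{\bm{\pi}}+K/T)}+\frac12
\quad\text{for all } T\ge1.
\end{equation}
If moreover $q^{\bm{\pi}}\le\rho$, then
\begin{equation}\label{eq:main}
J^{\bm{\pi}}\ge\liminf_{T\to\infty}J_T^{\bm{\pi}}
\ge\frac{1}{2\rho}\Bigg(\sum_{n\in\cN}\sqrt{\alpha_n\frac{1+\varepsilon_n}{1-\varepsilon_n}}\Bigg)^{2}+\frac12 .
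\end{equation}
\end{theorem}

\begin{remark}
The order of averaging and squaring is what separates this proof from drift calculations for the actual AoI, such as those in~\cite{TalakCSI,Talak,Banerjee}.
Apart from the unit increment, a transmission multiplies the AoI by $1-s_{n,t}$.
It thus multiplies the mean of the square by $\varepsilon_n$, but the square of the mean by $\varepsilon_n^2$.
Squaring first would replace the term $(1-\varepsilon_n^2)x^2$ in Step~2 by $(1-\varepsilon_n)x^2$, and would give only $1/(1-\varepsilon_n)$ in place of $\kappa_n$.
The ratio of these two terms is the zero-feedback penalty $1+\varepsilon_n$.
\end{remark}

\begin{remark}
The intermediate bounds of~\cite{Zhu} also follow.
The case $N=1$ of~\eqref{eq:main} is~\cite[Thm.~2]{Zhu}.
Moreover,~\eqref{eq:single} holds for each fixed schedule, so we may take $c_n=\kappa_nT/(U_n(T)+\kappa_n)$ to get
\[
\frac1T\sum_{t=0}^{T-1}\hat h_{n,t}
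\ge\frac T2\cdot\frac{1+\varepsilon_n}{2+(U_n(T)-1)(1-\varepsilon_n)}+\frac12 .
\]
The right side is exactly the value obtained by matrix inversion in~\cite[Lemma~1]{Zhu}.
\end{remark}

\begin{remark}
Splitting the budget in the limit requires care.
The individual rates $\E[U_n(T)]/T$ need not converge, and their upper limits may sum to more than $q^{\bm{\pi}}$.
This happens, for example, if two sources take turns in phases of rapidly growing length.
The issue does not arise above, because Step~3 adds the sources while $T$ is finite.
\end{remark}

\subsection{Policies That Attain the Bound}

It was observed in~\cite{Zhu} that suitable periodic schedules attain~\eqref{eq:main}, and such schedules were constructed there for many parameter values.
Their optimality can be read off from~\eqref{eq:square}, because they drive the discarded square to zero.

\begin{proposition}[\cite{Zhu}]\label{prop:tight}
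Assume zero feedback and GAW traffic.
Suppose that every $P_n\triangleq S/(\rho\sqrt{\alpha_n\kappa_n})$ is an integer, and that a deterministic schedule $\bm{\pi}$ serves each source $n$ exactly every $P_n$ slots without collisions.
Then $q^{\bm{\pi}}=\rho$ and equality holds in~\eqref{eq:main}.
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:tight}.
\end{proof}

\section{Extension to Imperfect-Feedback Scenarios}\label{sec:imperfect}

We now allow some feedback to arrive.
The constant multiplier $\varepsilon_n$ in~\eqref{eq:rec} is then replaced by a random one, namely the probability of failure given the feedback.
Step~2 needs only its first two moments.
The probability that a transmission failed, given that it produces no received message, is
\[
\delta_n\triangleq
\begin{cases}
\varepsilon_n, & \text{for ACKs/NACKs},\\[2pt]
\dfrac{\varepsilon_n}{\varepsilon_n+(1-\varepsilon_n)\sigma_n}, & \text{for ACKs},
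\end{cases}
\]
where we set $\delta_n=0$ if $\varepsilon_n=0$.

\begin{theorem}\label{thm:imperfect}
In the model of Section~\ref{sec:model}, under either feedback mechanism and for any $\lambda_n$, $\sigma_n$ and $D_n$, every non-anticipative policy with $q^{\bm{\pi}}\le\rho$ satisfies
\begin{equation}\label{eq:imperfect}
J^{\bm{\pi}}\ge\frac{1}{2\rho}\Bigg(\sum_{n\in\cN}\sqrt{\alpha_n\frac{1+\sigma_n\delta_n}{1-\varepsilon_n}}\Bigg)^{2}+\frac12 .
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:imperfect}.
\end{proof}

\begin{remark}
If every $\sigma_n=1$, then~\eqref{eq:imperfect} is the bound in~\eqref{eq:main}.
If every $\sigma_n=0$, it is the perfect-feedback bound of~\cite{Ceran} without the additional nonnegative term obtained there.
The bound does not account for delays or for sporadic packet generation, and we do not claim that it is tight in general.
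\end{remark}

\section{Numerical Results}\label{sec:numerical}

Consider the four-source example of~\cite{Zhu}, with $\varepsilon_n=0.1$, weights in the ratio $1:4:9:36$, and $\rho=0.1$.
For a common loss probability $\sigma$, all $\delta_n$ have a common value $\delta$, and the right side of~\eqref{eq:imperfect} is $16.5+16\sigma\delta$.
Table~\ref{tab:values} evaluates this formula.
Its endpoints agree with the perfect-feedback and zero-feedback bounds in~\cite[Table~III]{Zhu}.

\begin{table}[ht]
\centering
\footnotesize
\caption{The lower bound~\eqref{eq:imperfect} for four sources.}
\label{tab:values}
\begin{tabular}{lccccc}
\toprule
$\sigma$ & 0 & 0.25 & 0.5 & 0.75 & 1\\
\midrule
ACKs/NACKs & 16.50 & 16.90 & 17.30 & 17.70 & 18.10\\
ACKs & 16.50 & 17.73 & 17.95 & 18.05 & 18.10\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have derived the lower bound of Zhu, Lo, Lin and Zhang for zero feedback and GAW traffic from a one-slot inequality for a shifted square of the conditional expected AoI.
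The same inequality explains the factor $1+\varepsilon_n$, gives a finite-horizon bound, and extends to independent feedback losses.
It would be interesting to find a comparable inequality that captures the cost of feedback delay.

\appendices

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

We have $q_T^{\bm{\pi}}\to\sum_n1/P_n=\rho$.
Take $\mu=S/\rho$ in Step~3, so that $c_n=\kappa_nP_n$.
Let $x_k$ be the value of $\hat h_{n,t}$ at the $k$th transmission of source $n$.
By~\eqref{eq:rec}, $x_{k+1}=\varepsilon_nx_k+P_n$.
Hence $x_k\to P_n/(1-\varepsilon_n)$, that is, $(1+\varepsilon_n)x_k-c_n\to0$.
In particular, $\hat h_{n,t}$ and $L_{n,t}$ are bounded in $t$.

The only terms dropped in deriving~\eqref{eq:single} are
\[
\frac{L_{n,T}}{T}
\quad\text{and}\quad
\frac{1}{\kappa_nT}\sum_{k=1}^{U_n(T)}\big((1+\varepsilon_n)x_k-c_n\big)^2 ,
\]
and both tend to zero.
The difference between the two sides of~\eqref{eq:mu} therefore tends to zero, so $2J_T^{\bm{\pi}}-1\to2\mu S-\mu^2\rho=S^2/\rho$.

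\section{Proof of Theorem~\ref{thm:imperfect}}\label{app:imperfect}

In this appendix let $\kappa_n\triangleq(1+\sigma_n\delta_n)/(1-\varepsilon_n)$, and define $S$ and $K$ by~\eqref{eq:SK}.
Let $y_{n,t}$ be the feedback (ACK, NACK or silence) that a transmission to user $n$ in slot $t$ would produce after losses.
It is defined whether or not that transmission takes place, and the pairs $(s_{n,t},y_{n,t})$ are mutually independent.

Put $z_{n,t}\triangleq\Pr(s_{n,t}=0\mid y_{n,t})$, so that $\E[z_{n,t}]=\varepsilon_n$.
When $s_{n,t}=1$, either the ACK survives and $z_{n,t}=0$, or it is lost and $z_{n,t}=\delta_n$.
Since $1-z_{n,t}=\E[s_{n,t}\mid y_{n,t}]$,
\[
\E[z_{n,t}(1-z_{n,t})]=\E[z_{n,t}s_{n,t}]=(1-\varepsilon_n)\sigma_n\delta_n .
\]
Thus $1-\E[z_{n,t}^2]=(1-\varepsilon_n)(1+\sigma_n\delta_n)$.
For all real $x$ and $c$, it follows that
\begin{align}
&\E[(z_{n,t}x-c)^2]-(x-c)^2\notag\\
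&\quad=(1-\varepsilon_n)\big(2cx-(1+\sigma_n\delta_n)x^2\big)\le c^2/\kappa_n .\label{eq:square2}
\end{align}

Let $\mathcal F_t$ be generated by the seed, all packet generations, and all $y_{n',t'}$ with $n'\in\cN$ and $t'<t$.
Let $\mathcal F_\infty$ be generated by all the $\mathcal F_t$.
Whatever the delays are, $a_{n,t}$ is $\mathcal F_t$-measurable.
Define $g_{n,0}\triangleq1$ and
\[
g_{n,t+1}\triangleq
\begin{cases}
1+z_{n,t}\,g_{n,t}, & \text{if } a_{n,t}=1,\\
1+g_{n,t}, & \text{if } a_{n,t}=0.
\end{cases}
\]
Given $\mathcal F_\infty$, the schedule and the packet generations are fixed, and the $s_{n,t}$ are independent with failure probabilities $z_{n,t}$.
In particular, $h_{n,t}$ and $s_{n,t}$ are conditionally independent.
As $w_{n,t}\ge0$,~\eqref{eq:aoi} gives $h_{n,t+1}\ge1+(1-a_{n,t}s_{n,t})h_{n,t}$.
Induction on $t$ now yields $\E[h_{n,t}\mid\mathcal F_\infty]\ge g_{n,t}$, so $\E[h_{n,t}]\ge\E[g_{n,t}]$.

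For a constant $c_n$, put $L_{n,t}\triangleq(g_{n,t}-1-c_n)^2$.
The variable $g_{n,t}\in[1,t+1]$ is $\mathcal F_t$-measurable, and $z_{n,t}$ is independent of $\mathcal F_t$.
Hence~\eqref{eq:square2} gives the counterpart of~\eqref{eq:drift}:
\[
\E[L_{n,t+1}\mid\mathcal F_t]\le L_{n,t}+2g_{n,t}-1-2c_n+a_{n,t}\frac{c_n^2}{\kappa_n}.
\]
Taking expectations, summing over $t$ and using $\E[h_{n,t}]\ge\E[g_{n,t}]$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\big(2\E[h_{n,t}]-1\big)
\ge2c_n-\frac{c_n^2}{\kappa_n}\cdot\frac{\E[U_n(T)]+\kappa_n}{T}.
\]
This is~\eqref{eq:single} in expectation, which is all that Step~3 uses.
Applying that step with the present $\kappa_n$ proves~\eqref{eq:imperfect}.

\end{document}
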